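# Classification with Arbitrary Multivariate Losses: A Sharp Ranking Theorem Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many prediction tasks are scored by a function of the confusion matrix. Natarajan, Koyejo, Ravikumar and Dhillon (2016) proved that if the labels are conditionally independent and the loss decreases in the number of true positives, then a single cut of the probability ranking gives an optimal prediction. We remove the monotonicity hypothesis. For every confusion-matrix loss with values in $[0,1]$, some prediction that cuts the ranking in at most $r$ places is within $O(r^{-3})$ of optimal. The bound is independent of the number of items, requires no continuity of the loss, and is best possible. More precisely, if the loss violates monotonicity by at most $\delta$, the worst-case excess loss is $\Theta(\delta/r^3)$ for all $r\ge 4\log^2(1/\delta)$, and it never exceeds $\delta$. The case $\delta=0$ recovers the optimality of top-$k$ prediction.

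## 1. Introduction

Predicting a set of relevant items under a non-decomposable loss is a search over $2^n$ sets. The classical way to shrink this search is to rank the items by their probability of being positive and keep an initial segment. Lewis (1995) justified this for the F-measure under independent labels. Natarajan et al. (2016) extended it to all *TP monotonic* losses, which improve with the number of true positives when the numbers of predicted and actual positives are fixed.

Monotonicity is easily lost. It fails for the Rand index, mutual information and the variation of information, which do not distinguish a prediction from its complement. It can also fail when a standard loss is combined with a penalty, such as the gap between precision and recall. Without monotonicity the ranking may seem useless: we give a loss whose unique optimal prediction selects every second item in the ranking.

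We show that the ranking nevertheless gives near-optimal predictions for every bounded loss of the confusion matrix, and we determine the rate. Allow a prediction to switch between "positive" and "negative" $r$ times along the ranking. Then the worst-case excess loss is of order exactly $r^{-3}$. Thus $\Theta(\epsilon^{-1/3})$ switches are necessary and sufficient for accuracy $\epsilon$, however many items there are. Up to a term $e^{-\sqrt r}$, the bound also scales linearly with the violation of monotonicity.

**Related Work:** We use the decision-theoretic setting of Ye et al. (2012), and the closest result is Theorem 1 of Natarajan et al. (2016). Later ranking theorems for independent labels cover partial abstention (Nguyen and Hüllermeier, 2021), Dice and IoU segmentation (Dai and Li, 2023), and species set prediction (Gigot-Léandri et al., 2026). These concern monotone metrics. Dembczyński et al. (2017) relate the decision-theoretic and population settings under Lipschitz-type conditions, and Kotłowski et al. (2026) give online guarantees for concave and linear-fractional metrics. Their error terms vanish as the sample grows, whereas ours hold for every $n$ and allow discontinuous losses. Waegeman et al. (2014) and Wang and Dai (2026) relax independence for particular metrics, which is a complementary direction. We know of no earlier bound in terms of the number of switches for general losses.

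Our proof borrows two ideas. First, sums of independent indicators are close in distribution when low-order power sums of their parameters agree (Roos, 2000; Daskalakis and Papadimitriou, 2015; Diakonikolas et al., 2016). De (2018) used this for stochastic subset selection. Second, moment problems have solutions with few sign changes (Hobby and Rice, 1965; Karlin and Studden, 1966). The sharp rate needs two further steps: a rounding whose first-order error cancels, and a third-moment perturbation that controls the monotone part of the loss.

## 2. Multivariate Loss Minimization

Fix an input $\mathbf x$ with labels $Y_1,\dots,Y_n\in\{0,1\}$. A prediction is a set $S\subseteq[n]$. Its confusion matrix is determined by the counts
$$u=\sum_{i\in S}Y_i,\qquad v=|S|,\qquad p=\sum_{i=1}^nY_i .$$
A *loss* is any function $L=\Phi(u,v,p)$ of the feasible triples, scaled to take values in $[0,1]$. The goal is to minimize
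$$\mathcal R(S)=\mathbf E[\Phi(u,v,p)\mid \mathbf x].$$

### 2.1. Conditional independence

Throughout, the labels are independent given $\mathbf x$. We write $\eta_i=\mathbb P(Y_i=1\mid\mathbf x)$ and index the items so that $\eta_1\ge\dots\ge\eta_n$.

**Theorem (Natarajan et al. (2016)).** *If $\Phi$ is strictly decreasing in $u$, then every minimizer $S$ of $\mathcal R$ satisfies $\min_{i\in S}\eta_i\ge\max_{j\notin S}\eta_j$.*

The same authors observe that a top-$k$ set is also optimal when $\Phi$ does not depend on $u$.

## 3. Main Results

We need one quantity for the loss and one for the prediction. The two theorems are proved in Appendix A.

**Definition 1 (TP Defect).** *The TP defect of $L$ is*
$$\delta(L)=\max\{\Phi(u',v,p)-\Phi(u,v,p):\ u'\ge u,\ \text{both triples feasible}\}.$$

Every loss has $0\le\delta(L)\le1$, and TP monotonic losses have defect zero.

**Definition 2 (Switches).** *The number of switches $\mathrm{sw}(S)$ is the number of indices $i<n$ such that exactly one of $i,i+1$ lies in $S$.*

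A top-$k$ set has at most one switch. Define
$$\mathrm{Reg}_r=\min_{\mathrm{sw}(T)\le r}\mathcal R(T)-\min_S\mathcal R(S).$$

**Theorem 1 (Arbitrary Losses).** *There is an absolute constant $C$ such that, for all $n$, all $\eta$, all losses with $\delta(L)\le\delta$, and all $r\ge1$,*
$$\mathrm{Reg}_r\ \le\ \min\Big\{\delta,\ \frac{C\delta}{r^3}+e^{-\sqrt r}\Big\}. \tag{1}$$
*The same holds if both minima in $\mathrm{Reg}_r$ are restricted to sets of any prescribed size $k$. In that case the top-$k$ set achieves the bound $\delta$.*

**Theorem 2 (Lower Bound).** *For every $r\ge1$ and $\delta\in(0,1]$, there are $n=4r$ distinct probabilities and a loss with $\delta(L)\le\delta$ such that*
$$\mathrm{Reg}_r\ge\frac{\delta}{20000\,r^3}.$$
*The unique optimal prediction for this instance is $\{2,4,\dots,n\}$.*

If $r\ge4\log^2(1/\delta)$, then $e^{-\sqrt r}\le\delta e^{-\sqrt r/2}=O(\delta/r^3)$, and the two bounds match.

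**Corollary 1 (Sharp Rate).** *Let $\delta\in(0,1]$ and $r\ge\max\{1,4\log^2(1/\delta)\}$. The supremum of $\mathrm{Reg}_r$ over all instances of defect at most $\delta$ is $\Theta(\delta/r^3)$, with absolute constants. In particular, the supremum over all losses is $\Theta(r^{-3})$ for every $r\ge1$.*

The exponent has an informal explanation. In a hard instance, about $r$ probabilities are spaced $1/r$ apart. Limiting the switches moves the mean number of true positives by about $1/r$, which is $r^{-3/2}$ standard deviations. Unbiased rounding cancels the first-order effect of this move, and its square remains.

### 3.1. Recovered and New Results

**Monotone losses:** At $\delta=0$, Theorem 1 says that the top-$k$ set is optimal among sets of size $k$. This covers both cases in Section 2.1. Under strict monotonicity, identities (2) and (3) below also show that every optimum respects the ranking.

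**Penalized losses:** Let $L=(1-\lambda)L_0+\lambda L_1$, where $L_0$ is TP monotonic and $L_1$ is any loss. Then $\delta(L)\le\lambda$, so $r$ switches give excess loss $O(\lambda/r^3)+e^{-\sqrt r}$. For example, $L_1$ may be the absolute difference of precision and recall, or the indicator that some constraint on the confusion matrix fails.

**All losses at once:** With randomization, any prediction can be simplified without knowing the loss.

**Corollary 2.** *For every $S$ and $r\ge1$ there is a random set $T$, independent of the labels, with $|T|=|S|$ and $\mathrm{sw}(T)\le r$, such that the laws of the confusion matrices of $T$ and $S$ are within $O(r^{-3})$ in total variation.*

*Proof.* By the fixed-size form of Theorem 1, $\max_L\min_T[\mathcal R(T)-\mathcal R(S)]=O(r^{-3})$. The expected difference is bilinear in $L$ and the law of $T$. The minimax theorem therefore gives one law that works for all $[0,1]$-valued losses, which is the total variation bound. ∎

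## 4. Algorithms

### 4.1. Computing a Near-Optimal Prediction

At most $2n^r$ sets have $r$ or fewer switches. Each can be evaluated in $O(n^2)$ operations by multiplying generating polynomials, as in Algorithm 1 of Natarajan et al. (2016). Choosing the best achieves (1) in $O(n^{r+2})$ operations. We do not claim that this running time is optimal.

### 4.2. Estimated Probabilities

Suppose the items are sorted and the search is run using estimates $\hat\eta_i$. Coupling the labels coordinatewise shows that every expected loss changes by at most $\sum_i|\hat\eta_i-\eta_i|$. The output therefore has true excess loss at most the right side of (1) plus $2\sum_i|\hat\eta_i-\eta_i|$.

## 5. Conclusions

For independent labels, a few intervals of the probability ranking suffice for every bounded confusion-matrix loss, and the worst-case error decays as the inverse cube of their number. Our constants are large, and we have not optimized them. We do not know whether the term $e^{-\sqrt r}$ can be removed. For $r<4\log^2(1/\delta)$, our upper and lower bounds differ by a factor of at most $O(\log^6(1/\delta))$.

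## A. Appendix A

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\lesssim$, are absolute. The integer $m$ is always at least a sufficiently large absolute constant. We fix $d=14$.

### A.1. Proof of Theorem 1

Fix the size $k$ and put $f(a,b)=\Phi(a,k,a+b)$ for $0\le a\le k$ and $0\le b\le n-k$. For a polynomial $G$, let $G[a,b]$ be the coefficient of $x^ay^b$, and let $\langle G,f\rangle=\sum_{a,b}G[a,b]f(a,b)$. Then $\mathcal R(S)=\langle F_S,f\rangle$, where
$$F_S(x,y)=\prod_{i\in S}(1+\eta_i(x-1))\prod_{i\notin S}(1+\eta_i(y-1)).$$
Let $i\in S$ and $j\notin S$, and let $P$ be this product with the factors of $i$ and $j$ removed. The exchange identity behind the theorem of Natarajan et al. is
$$F_{S-i+j}-F_S=(\eta_j-\eta_i)(x-y)P. \tag{2}$$

Let $f_0(a,b)$ be the minimum of $f(a-\ell,b+\ell)$ over feasible $\ell\ge0$, and put $f_1=f-f_0$. Then $0\le f_0\le1$, $0\le f_1\le\delta$, and
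$$g(a,b):=f_0(a,b+1)-f_0(a+1,b)\ge0,\qquad \langle(x-y)G,f_0\rangle=-\langle G,g\rangle. \tag{3}$$
By (2) and (3), the top-$k$ set minimizes $\langle F_S,f_0\rangle$. Its excess loss under $f$ is therefore at most $\delta$.

The second bound in (1) follows from the next proposition, which we prove in A.2–A.5.

**Proposition 1.** *Let $\frac12>\eta_1>\dots>\eta_n>0$, and let $S$ be optimal among sets of size $k$. There is a set $T$ of size $k$ with $\mathrm{sw}(T)\le51m$ and*
$$\mathcal R(T)-\mathcal R(S)\lesssim\delta m^{-3}+e^{-12\sqrt m}.$$

To deduce Theorem 1, we may assume by continuity that the $\eta_i$ are distinct and avoid $0,\frac12,1$. Start with an optimal set of size $k$.

First freeze its decisions on the items with $\eta_i>\frac12$, and average $f$ over their labels. The resulting loss on the remaining items has values in $[0,1]$ and defect at most $\delta$. Apply Proposition 1 to it.

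Next freeze the new decisions on the items with $\eta_i<\frac12$, and average over those labels. On the other items, complement both the labels and the prediction. This replaces true positives by true negatives, which differ by a function of $v$ and $p$, so the defect is preserved. Apply Proposition 1 again, in reverse order.

The final set has size $k$, at most $102m+1$ switches, and excess loss $O(\delta m^{-3}+e^{-12\sqrt m})$. Take $m=\lfloor(r-1)/102\rfloor$. For large $r$ we have $\sqrt r\le11\sqrt m$, so the second term, including its constant, is at most $e^{-\sqrt r}$. The remaining values of $r$ are covered by the bound $\delta$ after enlarging $C$. ∎

### A.2. A Random Set with Few Switches

In Proposition 1 we may assume $\mathrm{sw}(S)>51m$. Split $[n]$ into maximal runs inside or outside $S$. One of runs $2m+1$ and $2m+2$ lies outside $S$. Let $j_0$ be its last item, and let $i_0=j_0+1\in S$.

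Call the items before $j_0$ the *head*, and those after $i_0$ the *tail*. The head contains at least $m$ items of $S$ and at least $m$ items outside $S$. Put
$$\theta=\eta_{j_0},\qquad w_i=\min\{1,\eta_i/\theta\}.$$
The tail weights are distinct and lie in $(0,1)$. We will change $S$ only on the tail. Define
$$\Delta_q(T)=\sum_{i\in T}w_i^q-\sum_{i\in S}w_i^q.$$
A *block* is a set of consecutive tail items, and its *width* is the difference between its extreme weights. A block is *pure* for a set if it is contained in that set or disjoint from it.

**Lemma 1 (Rounding).** *Let $S_0$ be a subset of the tail. Suppose the tail is divided into $N$ blocks, each pure for $S_0$ or of width at most $\varepsilon$. There is a random subset $T_0$ of the tail, with $|T_0|=|S_0|$ and fewer than $2(N+d)$ switches within the tail, such that for $1\le q\le d$ the variable*
$$\sum_{i\in T_0}w_i^q-\sum_{i\in S_0}w_i^q$$
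*has mean zero and absolute value at most $2dq\varepsilon$.*

*Proof.* Consider the vectors $z\in[0,1]^{\rm tail}$ that have the same block sums as the indicator of $S_0$, and the same sums $\sum_iz_iw_i^q$ for $1\le q\le d$. Choose a vertex $z$ of this polytope that maximizes $\sum_iz_iw_i^{d+1}$.

Suppose $z$ has $\ell$ fractional coordinates, lying in $J$ blocks. Their constraint columns are linearly independent, so $\ell\le J+d$. Block sums are integers, so $\ell\ge2J$. Hence $\ell\le2d$. Pure blocks have no fractional coordinates.

A vector in a unit cube with integer sum is a convex combination of binary vectors with that sum. Applying this in each block gives a random $T_0$ with mean indicator $z$ and the same block sums. It agrees with $z$ on all integer coordinates. Since $w^q$ varies by at most $q\varepsilon$ on a block that is not pure, both moment claims follow.

By linear programming duality, there are a monic polynomial $\pi$ of degree $d+1$ and a number $\lambda_B$ for each block $B$ such that, for $i\in B$,
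$$\pi(w_i)>\lambda_B\Rightarrow z_i=1,\qquad \pi(w_i)<\lambda_B\Rightarrow z_i=0.$$
Cut the blocks at the real critical points of $\pi$. This gives at most $N+d$ pieces. On each piece $\pi$ is strictly monotone, so $T_0$ switches at most once inside it. Adding the boundaries between pieces gives the count. ∎

**Lemma 2 (Third-Moment Perturbation).** *For one of the pairs*
$$(\varepsilon,\gamma)=(m^{-9/8},0)\qquad\text{or}\qquad(\varepsilon,\gamma)=(m^{-1},m^{-3/2}),$$
*there is a random set $T$ of size $k$, equal to $S$ outside the tail, with $\mathrm{sw}(T)\le51m$, such that*
$$|\Delta_q|\lesssim\varepsilon,\quad |\mathbf E\Delta_q|\lesssim\gamma\quad(1\le q\le d),\qquad \mathbf E\Delta_1=\mathbf E\Delta_2=0,\quad \mathbf E\Delta_3=\gamma. \tag{4}$$

*Proof.* Put $\varepsilon_0=m^{-9/8}$. Divide the tail greedily, from left to right, into longest possible blocks that are pure for $S$ or have width at most $\varepsilon_0$.

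If there are at most $24m$ blocks, Lemma 1 gives the first alternative. The total number of switches is at most $2m+2+2(24m+d)\le51m$.

Suppose there are more than $24m$ blocks. By greediness, the union of two consecutive blocks is not pure and has width greater than $\varepsilon_0$. Form $4m$ disjoint *cells* of six consecutive blocks each. Within a cell, exchange an item of the first two blocks with an item of the last two. This can either raise or lower the selected weight, as we choose, and the two weights differ by more than $\varepsilon_0$.

At least $3m$ cells have width at most $1/m$. Among these take numbers $1$, $m+2$ and $2m+3$. Choose a raising exchange in the outer two and a lowering exchange in the middle one. The exchanged weights span disjoint intervals $K_1,K_2,K_3$ with lengths in $[\varepsilon_0,1/m]$. Their midpoints $z_1>z_2>z_3$ are at least $m\varepsilon_0=m^{-1/8}$ apart.

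Let $p_2=1$, and choose $p_1,p_3>0$ with $p_1+p_3=1$ and $p_1z_1+p_3z_3=z_2$. Define
$$\Lambda(\phi)=p_1\operatorname{avg}_{K_1}\phi-\operatorname{avg}_{K_2}\phi+p_3\operatorname{avg}_{K_3}\phi.$$
This functional vanishes on affine functions. It is nonnegative on convex functions, as one sees by subtracting the chord over $K_2$. Moreover,
$$\Lambda(z^2)\ge(z_1-z_2)(z_2-z_3)-|K_2|^2/12\ge m^{-1/4}/3.$$

Set $\gamma=m^{-3/2}$ and $\kappa=\gamma/(3\Lambda(z^2))$, so that $\kappa\le m^{-5/4}\le\varepsilon_0$. Perform exchange $\ell$ with probability $\kappa p_\ell/|K_\ell|\le1$, independently for $\ell=1,2,3$. Then
$$|\Delta_q|\le3q/m,\qquad \mathbf E\Delta_q=\kappa\Lambda(qz^{q-1}).$$
The expectations for $q=1,2,3$ are $0,0,\gamma$. For $q>3$, both $qz^{q-1}$ and $q^3z^2-qz^{q-1}$ are convex on $[0,1]$, so $0\le\mathbf E\Delta_q\le q^3\gamma/3$.

Finally, apply Lemma 1 to each outcome, using at most $m$ blocks of width at most $1/m$. This preserves the expectations and gives the second alternative. ∎

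From now on $T$ is this random set. Define
$$M_A=\sum_{i\in S\setminus\{i_0\}}w_i,\qquad M_B=\sum_{i\notin S\cup\{j_0\}}w_i,\qquad M=\min\{M_A,M_B\}\ge m.$$
The total weights of $S\setminus T$ and $T\setminus S$ are at most $M_A$ and $M_B$ respectively, and they differ by $|\Delta_1|\le1$. Both are therefore at most $M+1$.

For complex $|U|\le\frac12$, let
$$D_T(U)=\sum_{i\in T\setminus S}\log(1+w_iU)-\sum_{i\in S\setminus T}\log(1+w_iU).$$
Expanding the derivative in a geometric series gives
$$D_T'(U)=\sum_{q=1}^d\Delta_q(-U)^{q-1}+O(M|U|^d). \tag{5}$$
In the variables $U=\theta(x-1)$ and $W=\theta(y-1)$, we have
$$F_T=F_S\,e^{D_T(U)-D_T(W)}\qquad\text{when }|U|,|W|\le\tfrac12. \tag{6}$$

### A.3. Exponential Tilting

Write $F_T=\alpha_T(x)\beta_T(y)$. Let $P=\alpha(x)\beta(y)$ be $F_S$ with the factors of $i_0$ and $j_0$ removed. We state the following estimates for $\alpha$. They hold for $\beta$ by the same proof, with complements in place of $S,T$ and with $j_0$ in place of $i_0$.

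For $\rho\ge0$, let $q_i=\eta_i\rho/(1+\eta_i(\rho-1))$. With sums over $S\setminus\{i_0\}$, define
$$\mu_A(\rho)=\sum q_i,\qquad V_A(\rho)=\sum q_i(1-q_i),$$
$$I_A(\rho)=\sum\mathrm{kl}(q_i,\eta_i)=\mu_A(\rho)\log\rho-\log\alpha(\rho).$$
Here $\mathrm{kl}$ is the binary relative entropy, and $0\log0=0$.

The function $\mu_A$ is strictly increasing, and $I_A'=\mu_A'\log\rho$. Thus $I_A$ decreases to $I_A(1)=0$ and then increases to a limit of at least $m\log2$. Put $\tau=12\sqrt m$. For $0<s\le\tau$, the set
$$J_A(s)=\{\mu_A(\rho):I_A(\rho)\le s\}$$
is therefore a closed interval.

**Lemma 3.** *Suppose $I_A(\rho)\le\tau$, and put $U_0=\theta(\rho-1)$.*

*(a) We have $|U_0|\le\frac18$, $\ \theta\rho\le1$, $\ M_AU_0^2\le64I_A(\rho)$, and $V_A\ge\theta\rho M_A/16$.*

*(b) For every outcome $T$, and also for $T=S$,*
$$|\alpha_T(\rho e^{\mathrm i\omega})|\lesssim\alpha(\rho)e^{-cV_A\omega^2}\qquad(|\omega|\le\pi).$$
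*The same bound holds for $\alpha$. It also remains true if, in the tail factors $1+w_iU$ only, $U=\theta(\rho e^{\mathrm i\omega}-1)$ is replaced by any $\tilde U$ with $|\tilde U-U|\le2/M_A$.*

*(c) For $0<s\le\tau$, the distribution with generating function $\alpha$ has mass at most $2e^{-s}$ outside $J_A(s)$. Those with generating functions $\alpha_T$ and $\alpha_S$ have mass $O(e^{-s})$ there.*

*Proof.* (a) Put $\nu_i=\eta_i|\rho-1|$. Since $\eta_i<\frac12$,
$$|q_i-\eta_i|\ge\frac{\min\{1,\nu_i\}}4,\qquad \mathrm{kl}(q_i,\eta_i)=\int_{\eta_i}^{q_i}\frac{q_i-z}{z(1-z)}\,dz\ge\frac{(q_i-\eta_i)^2}{2\max\{q_i,\eta_i\}}.$$
In particular, $\mathrm{kl}(q_i,\eta_i)\ge\min\{1,\nu_i\}^2/32$.

Head items have $\nu_i\ge|U_0|$, so $m\min\{1,|U_0|\}^2\le32\tau$. This gives $|U_0|\le\frac18$ and hence $\theta\rho\le1$. Each head item of $S$ then contributes at least $U_0^2/32$ to $I_A$. A tail item of $S$ has $\nu_i=w_i|U_0|$ and $\max\{q_i,\eta_i\}\le2w_i$, so it contributes at least $w_iU_0^2/64$. Summing gives $M_AU_0^2\le64I_A$.

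Whenever $\nu_i\le1$, which includes all tail items,
$$q_i(1-q_i)=\frac{\eta_i(1-\eta_i)\rho}{(1+\eta_i(\rho-1))^2}\ge\frac{\theta\rho w_i}8.$$
At most $32\tau\le m/2$ head items of $S$ have $\nu_i>1$. This proves the bound on $V_A$. It also shows that the head contributes $V_{\rm head}\ge\theta\rho m/16$ to $V_A$.

(b) Tail items also satisfy $q_i(1-q_i)\le2\theta\rho w_i$. Since $|\Delta_1|\le1$,
$$\sum_{i\in T\setminus\{i_0\}}q_i(1-q_i)\ge V_{\rm head}+\frac{\theta\rho}8\Big(\sum_{i\in S\cap\rm tail}w_i-1\Big)\ge\frac{V_A}{16}.$$
By (a), $|U_0|\lesssim\sqrt{\tau/M}\lesssim M^{-1/4}$. So (4) and (5) give $D_T(U_0)=O(1)$. Thus the product of the factors of $T\setminus\{i_0\}$ at $x=\rho$ is $O(\alpha(\rho))$. The factor of $i_0$ is bounded on the circle $|x|=\rho$, because $|U|\le2$ there.

Every other factor equals its value at $\rho$ times $1+\psi_i$, where $\psi_i=q_i(e^{\mathrm i\omega}-1)$. We have
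$$|1+\psi_i|\le\exp\big(\operatorname{Re}\psi_i+\tfrac12|\psi_i|^2\big)=\exp\big(-q_i(1-q_i)(1-\cos\omega)\big).$$
Multiplying proves the bounds for $\alpha_T$ and $\alpha$.

Replacing $U$ by $\tilde U$ in a tail factor changes $\psi_i$, and hence $\operatorname{Re}\psi_i+\frac12|\psi_i|^2$, by $O(w_i/M_A)$. These changes sum to $O(1)$ over the tail items of $T$.

(c) Let $\rho_+>1$ satisfy $I_A(\rho_+)=s$. By Markov's inequality, the mass above $\mu_A(\rho_+)$ is at most $\alpha(\rho_+)\rho_+^{-\mu_A(\rho_+)}=e^{-s}$. The lower endpoint is treated in the same way, unless it is $0$, in which case there is no mass below it. For $\alpha_T$ and $\alpha_S$, use (b) at $\omega=0$. ∎

### A.4. Pointwise Comparison

Put $h=\mathbf EF_T-F_S$. Since $F_T(x,x)$ does not depend on $T$, there is a polynomial $H$ with
$$h=(x-y)H.$$
Let $\mathcal B$ be the set of integer points in $J_A(\tau)\times J_B(\tau)$. For $(a,b)\in\mathcal B$, choose $\rho,\sigma$ with $\mu_A(\rho)=a$ and $\mu_B(\sigma)=b$, and put
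$$t(a,b)=\big(1+I_A(\rho)+I_B(\sigma)\big)^{1/2}.$$

**Lemma 4.** *For every $(a,b)\in\mathcal B$,*
$$|h[a,b]|\lesssim t(a,b)^3m^{-3}P[a,b],\qquad H[a,b]\ge-C\theta m^{-5/2}P[a,b].$$

*Proof.* We work on the torus $x=\rho e^{\mathrm i\omega}$, $y=\sigma e^{\mathrm i\omega'}$. Put $U_0=\theta(\rho-1)$ and $W_0=\theta(\sigma-1)$, and define
$$\xi=|U_0|+|W_0|,\qquad \zeta=|U-U_0|+|W-W_0|,\qquad X=\xi+\zeta,$$
$$\Omega=\alpha(\rho)\beta(\sigma)\,e^{-cV_A\omega^2-cV_B\omega'^2}.$$
By Lemma 3, the quantities $|P|,|F_S|,|F_T|$ are all $O(\Omega)$. Also $\xi\le\frac14$, and
$$\xi+M^{-1/2}\lesssim tM^{-1/2}\lesssim M^{-1/4}. \tag{7}$$

*Step 1: extracting coefficients.* Let $\phi$ be a polynomial of bounded degree with nonnegative coefficients. We claim that for every polynomial $G$,
$$|G|\le\Omega\,\phi(\zeta)\text{ on the torus}\quad\Longrightarrow\quad|G[a,b]|\lesssim\phi(M^{-1/2})P[a,b]. \tag{8}$$

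If a sum of independent indicators has an integer mean, that mean is a mode (Darroch, 1964). By Chebyshev's inequality, a mode of an integer variable with variance $V$ has probability at least $c(1+V)^{-1/2}$. Applying these facts to the two tilted sums gives
$$\rho^{-a}\sigma^{-b}\alpha(\rho)\beta(\sigma)\lesssim\sqrt{(1+V_A)(1+V_B)}\;P[a,b].$$
Cauchy's formula bounds $|G[a,b]|$ by $\rho^{-a}\sigma^{-b}$ times the average of $|G|$ on the torus. A zero radius occurs only with a zero index, and both statements then hold with $0^0=1$.

Finally, $|U-U_0|\le\theta\rho|\omega|$. For bounded $\ell\ge0$, Lemma 3(a) gives
$$\sqrt{1+V_A}\int_{-\pi}^{\pi}(\theta\rho|\omega|)^\ell e^{-cV_A\omega^2}d\omega\lesssim\Big(\frac{(\theta\rho)^2}{1+V_A}\Big)^{\ell/2}\lesssim M^{-\ell/2}.$$
The same holds in the second variable. This proves (8).

*Step 2: a bound on the whole torus.* We claim that
$$|H|/\theta\lesssim M\Omega. \tag{9}$$
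Since $H/\theta=h/(U-W)$, this is immediate when $|U-W|\ge1/M$.

Otherwise, assume by symmetry that $M=M_A$. The factors outside the tail are common to $F_S$ and every $F_T$. Hold these factors and $W$ fixed, and replace $U$ by $\tilde U$ in the tail factors and in the denominator. The quotient is a polynomial in $\tilde U$, because the tail products all coincide at $\tilde U=W$. On the circle $|\tilde U-U|=2/M$, the denominator has modulus at least $1/M$, and the numerator is $O(\Omega)$ by Lemma 3(b). The maximum modulus principle gives (9).

*Step 3: expansion.* Suppose first that $\zeta\le\frac14$, so that $|U|,|W|\le X\le\frac12$. Let $\lambda_T$ be the average of $D_T'$ on the segment from $W$ to $U$, and put $Q(U,W)=U^2+UW+W^2$. By (4) and (5),
$$|\lambda_T|\lesssim\varepsilon+MX^d,\qquad \mathbf E\lambda_T=\frac\gamma3Q(U,W)+O(\gamma X^3+MX^d).$$
By (6), $F_T=F_Se^{(U-W)\lambda_T}$. The inequality $|e^z-1-z|\le\frac12|z|^2\max\{1,|e^z|\}$, together with $|F_S|,|F_T|\lesssim\Omega$, gives
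$$H/\theta=F_S\,\mathbf E\lambda_T+O\big(\Omega X(\varepsilon+MX^d)^2\big).$$
(At $U=W$ this holds by continuity.) We also have
$$F_S=P\,(1+w_{i_0}U)(1+W)=P+O(\Omega X),\qquad Q(U,W)=Q(U_0,W_0)+O(\xi\zeta+\zeta^2).$$
Hence the polynomial $G=H/\theta-\frac\gamma3Q(U_0,W_0)P$ satisfies
$$|G|\lesssim\Omega\Big[\gamma(\xi\zeta+\zeta^2+X^3)+MX^d+X(\varepsilon+MX^d)^2\Big]. \tag{10}$$
When $\zeta>\frac14$ we have $M\lesssim MX^d$, so (10) follows from (9). Thus (10) holds on the whole torus.

*Step 4: the lower bound on $H$.* Since $d=14$, (7) gives
$$M(\xi+M^{-1/2})^d\lesssim m^{-5/2}\le\varepsilon. \tag{11}$$
Apply (8) to (10). Using $Q(U_0,W_0)\ge\xi^2/4$, $\gamma\le m^{-3/2}$ and $\varepsilon\le1/m$, we obtain
$$\frac{H[a,b]}{\theta P[a,b]}\ge\frac{\gamma\xi^2}{12}-C\big(\gamma\xi m^{-1/2}+\gamma\xi^3+\varepsilon^2\xi+m^{-5/2}\big).$$

In the first alternative of Lemma 2, $\gamma=0$ and $\varepsilon^2\xi\lesssim m^{-9/4}m^{-1/4}=m^{-5/2}$, as required.

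In the second alternative, $\varepsilon^2=\gamma m^{-1/2}$. Also $C\xi\le\frac1{24}$ by (7). Completing the square, the right side is at least
$$\gamma\big(\xi^2/24-2C\xi m^{-1/2}\big)-Cm^{-5/2}\ge-24C^2\gamma/m-Cm^{-5/2}=-O(m^{-5/2}).$$

*Step 5: the bound on $h$.* On the torus, $|h|\le X|H|/\theta\lesssim X(|G|+\gamma X^2\Omega)$. Put $X_0=\xi+M^{-1/2}$. By (7), $X_0\lesssim\min\{1,tm^{-1/2}\}$. So (8), (10) and (11) give
$$\frac{|h[a,b]|}{P[a,b]}\lesssim\gamma X_0^3+m^{-5/2}X_0+\varepsilon^2X_0^2\lesssim t^3m^{-3}.\qquad∎$$

### A.5. Proof of Proposition 1

We bound the two terms in
$$\mathbf E\mathcal R(T)-\mathcal R(S)=\langle h,f_1\rangle+\langle h,f_0\rangle.$$

**The non-monotone part.** Lemma 3(c) gives $\sum_{\mathcal B}t^3P[a,b]\lesssim1$. Together with Lemma 4 and the tail bounds for $F_S$ and $F_T$, this yields
$$\sum_{(a,b)\in\mathcal B}|h[a,b]|\lesssim m^{-3},\qquad\sum_{(a,b)\notin\mathcal B}|h[a,b]|\lesssim e^{-\tau}. \tag{12}$$
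Since $0\le f_1\le\delta$, we get $\langle h,f_1\rangle\lesssim\delta m^{-3}+e^{-\tau}$.

**The monotone part.** Here we use the optimality of $S$. Exchanging $i_0$ for $j_0$ cannot decrease the expected loss, and $\eta_{j_0}>\eta_{i_0}$. By (2) and (3),
$$\langle P,g\rangle\le\langle(x-y)P,f_1\rangle\le\delta\big(\|(x-1)\alpha\|_1+\|(y-1)\beta\|_1\big),$$
where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

The coefficients of $\alpha$ are log-concave, hence unimodal, so $\|(x-1)\alpha\|_1$ is twice the largest of them. By Fourier inversion and Lemma 3 at $\rho=1$, the largest coefficient is $O(V_A(1)^{-1/2})=O((\theta m)^{-1/2})$. The same holds for $\beta$. Therefore
$$\langle P,g\rangle\lesssim\delta(\theta m)^{-1/2}. \tag{13}$$

Define $\hat f_0$ to equal $f_0$ on $\mathcal B$. A line $a+b=p$ that meets $\mathcal B$ does so in a segment, and on such a line we extend $\hat f_0$ by its value at the nearest endpoint. On all other lines we set $\hat f_0=0$.

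The increment $\hat g(a,b)=\hat f_0(a,b+1)-\hat f_0(a+1,b)$ equals $g(a,b)$ if both of these points lie in $\mathcal B$, and it is zero otherwise. In the first case $(a,b)\in\mathcal B$ as well, because $\mathcal B$ is a product set. Thus $0\le\hat g\le g$, and $\hat g$ is supported in $\mathcal B$.

By (12), Lemma 4 and (13),
$$\begin{aligned}\langle h,f_0\rangle&=-\langle H,\hat g\rangle+O(e^{-\tau})\\&\le C\theta m^{-5/2}\langle P,g\rangle+O(e^{-\tau})\\&\lesssim\delta m^{-3}+e^{-\tau}.\end{aligned}$$
Some outcome of $T$ has expected loss no larger than the average. This proves Proposition 1 and completes the proof of Theorem 1. ∎

### A.6. Proof of Theorem 2

Let
$$n=4r,\qquad\omega=n^{-1/2},\qquad K=\lceil\pi(n+1)\sqrt n\,\rceil,\qquad\lambda=\pi/K.$$
Define
$$\varphi_j=\lambda\Big(n+1-j+\frac{(-1)^j}{2n}\Big),\qquad j=1,\dots,n.$$
These numbers are strictly decreasing and lie in $(0,\omega)$. The argument of $1-\eta+\eta e^{\mathrm i\omega}$ increases continuously and strictly from $0$ to $\omega$ as $\eta$ runs over $[0,1]$. We can therefore choose $\eta_1>\dots>\eta_n$ with arguments $\varphi_1,\dots,\varphi_n$.

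For a prediction $T$, put $\psi_T=\sum_{j\in T}\varphi_j-\sum_{j\notin T}\varphi_j$. Since $2u-p=\sum_{j\in T}Y_j-\sum_{j\notin T}Y_j$, independence gives
$$\mathbf Ee^{\mathrm i\omega(2u-p)}=\kappa e^{\mathrm i\psi_T},\qquad \kappa=\prod_j|1-\eta_j+\eta_je^{\mathrm i\omega}|\ge\cos^n(\omega/2)\ge\frac78.$$
The modulus $\kappa$ does not depend on $T$.

Let $S^*=\{2,4,\dots,n\}$, and take
$$\Phi(u,v,p)=\frac\delta2\Big(1-\cos\big(\omega(2u-p)-\psi_{S^*}\big)\Big).$$
This loss has values in $[0,\delta]$, so its defect is at most $\delta$. For every $T$,
$$\mathcal R(T)-\mathcal R(S^*)=\frac{\delta\kappa}2\big(1-\cos(\psi_{S^*}-\psi_T)\big).$$
Let $D=|T\triangle S^*|$. Then
$$\psi_{S^*}-\psi_T=2\sum_{j\in T\triangle S^*}(-1)^j\varphi_j\ \in\ 2\lambda\Big(\mathbb Z+\frac D{2n}\Big).$$
Since $2\pi\mathbb Z\subseteq2\lambda\mathbb Z$ and $D\le n$, this difference is at distance at least $\lambda D/n$ from $2\pi\mathbb Z$. In particular, $S^*$ is the unique optimum.

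Now suppose $\mathrm{sw}(T)\le r$. The indicator of $T$ is constant on at least $r$ of the $2r$ pairs $\{2j-1,2j\}$, and each such pair contains a disagreement with $S^*$. Hence $D\ge n/4$. Using $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$, and $K\le4.06\,n^{3/2}$, we conclude that
$$\mathcal R(T)-\mathcal R(S^*)\ge\frac{7\delta}{128K^2}\ge\frac{\delta}{20000\,r^3}.\qquad∎$$
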